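# Only One Root: A Converse for Time Series and Cross-Sectional Methods in Panel Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A missing counterfactual in a panel can be imputed by horizontal regression, which weights past periods, or by vertical regression, which weights control units. Shen, Ding, Sekhon, and Yu showed that the two agree for minimum-norm least squares, principal component regression, and ridge. They conjectured that Euclidean geometry is the cause. We prove a converse for arbitrary penalties and constraints, convex or not. On almost every dataset, the two estimates agree if and only if both fitted weight vectors are ridge solutions with a common parameter. Consequently, the squared Euclidean norm is the only lower semicontinuous penalty, up to constants, that always yields agreement. The converse is also stable: with high probability, the gap between the estimates bounds the distance of the weights from the ridge path, up to a polynomial factor that does not depend on the penalties. We also classify agreement under intercepts and under differentiable convex losses.

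## 1. Introduction

Abadie and Gardeazabal (2003) estimated what Basque output would have been without terrorism by weighting other Spanish regions. One could instead weight earlier Basque years, with weights learned from how the other regions evolved. Athey et al. (2021) call these strategies vertical (VT) and horizontal (HZ) regression.

Shen, Ding, Sekhon, and Yu (2023), henceforth SDSY, found that the choice sometimes makes no difference. Their Theorem 1 shows that the estimates are identical for ordinary least squares (OLS) with minimum $\ell_2$-norm, principal component regression (PCR), and ridge. Their Theorem 2 shows that the estimates can differ for lasso, elastic net, and simplex regression. From these six cases, they conjectured that agreement originates in the geometry of the $\ell_2$-ball.

These results do not say whether other penalties yield agreement, or how often the lasso and its relatives agree. They also do not cover estimates that are merely close. We therefore ask:

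> **Q1:** Which penalties, on which datasets, make the HZ and VT estimates equal?
>
> **Q2:** What does a small gap between the estimates reveal about the weights?

**Contribution.** Theorem 1 answers Q1 with a necessary and sufficient condition for every pair of penalties. Outside a null set of datasets, agreement means that both regressions have returned ridge weights with the same parameter. The penalties may differ from one another, be nonconvex or discontinuous, and encode constraints.

This settles the conjecture of SDSY and refines it, because the ball alone is not enough: the penalty must be the *squared* norm. It also upgrades their three negative results to almost-everywhere statements, valid against any penalty in the other regression.

Theorem 2 answers Q2. With high probability, the gap and the distance of the weights from the ridge path are comparable, uniformly over penalties.

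**Organization.** Section 2 gives the setting and earlier work. Sections 3 and 4 address Q1 and Q2. Section 5 gives examples, and Section 6 concludes. The appendices contain the proofs.

**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, applied entrywise to matrices. The operator norm is $\|\cdot\|_{\rm op}$, the semidefinite order is $\preceq$, and a prime denotes transposition. "Almost every" and "null" refer to Lebesgue measure. We set $\infty\cdot0=0$.

## 2. The Panel Data Framework

There are $N_0$ control units and $T_0$ pretreatment periods. The control outcomes are $Y_0\in\mathbb R^{N_0\times T_0}$ before treatment and $y_T\in\mathbb R^{N_0}$ in the treated period. The treated unit's history is $y_N\in\mathbb R^{T_0}$. A dataset is a point $D=(Y_0,y_T,y_N)\in\mathbb R^d$, where $d=N_0T_0+N_0+T_0$.

Let $R=\min\{N_0,T_0\}$, and write the singular value decomposition as $Y_0=\sum_{\ell\le R}s_\ell u_\ell v_\ell'$. Outside a null set, which we discard, $s_1>\dots>s_R>s_{R+1}:=0$. Fix $k\in\{1,\dots,R\}$ and put
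$$X=\sum_{\ell\le k}s_\ell u_\ell v_\ell'.$$
The choice $k=R$ gives $X=Y_0$, while $k<R$ is the truncation used by PCR.

### 2.1. Horizontal and Vertical Regressions

A *penalty* is any function into $\mathbb R\cup\{+\infty\}$ that is finite somewhere. Infinite values represent constraints. Given penalties $P$ on $\mathbb R^{T_0}$ and $Q$ on $\mathbb R^{N_0}$, define
$$\hat\alpha\in\arg\min_\alpha\ \|y_T-X\alpha\|^2+P(\alpha),\qquad \hat Y^{\rm hz}=\langle y_N,\hat\alpha\rangle,\tag{1}$$
$$\hat\beta\in\arg\min_\beta\ \|y_N-X'\beta\|^2+Q(\beta),\qquad \hat Y^{\rm vt}=\langle y_T,\hat\beta\rangle.\tag{2}$$
The gap is $\Delta=\hat Y^{\rm hz}-\hat Y^{\rm vt}$, and HZ = VT means $\Delta=0$. Our standing assumption concerns only the choice among minimizers.

**Assumption 1.** *The fit $\hat\alpha$ is a Borel function on a Borel set of pairs $(Y_0,y_T)$. If $k<R$, it depends on $y_T$ only through $X'y_T$. The same holds for $\hat\beta$, with $(Y_0,y_N)$ and $Xy_N$.*

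The solution set of (1) already depends on $y_T$ only through $X'y_T$, so any measurable rule that selects from that set alone qualifies. All statements refer to datasets on which both fits are defined.

### 2.2. Earlier Work

Abadie, Diamond, and Hainmueller (2015) and Ben-Michael, Feller, and Rothstein (2021) expressed OLS and ridge predictions as weighted sums of control outcomes. SDSY proved the equalities that we start from. Parallel identities link outcome regression to balancing weights (Kline, 2011; Bruns-Smith et al., 2023). Rutgers and Singh (2026) extend the ridge identity to recursive estimators and remark that it is specific to ridge with equal penalties. We know of no earlier converse over general penalties.

The nearest converses concern the representer theorem. Argyriou, Micchelli, and Pontil (2009) and Dinuzzo and Schölkopf (2012) show that a solution can always be found in the span of the data precisely when the penalty is radial and nondecreasing. Agreement of HZ and VT turns out to be more restrictive, and our condition applies to individual datasets. Our main tool is Minty's (1962) parametrization of monotone relations.

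## 3. Point Estimation

> **Q1:** Which penalties, on which datasets, make the HZ and VT estimates equal?

### 3.1. Classifying All Penalized Regressions

Let $\Lambda=(\mathbb R\cup\{\infty\})\setminus\{-s_1^2,\dots,-s_k^2\}$. The *ridge path* consists of the pairs
$$\alpha_\lambda=\sum_{\ell\le k}\frac{s_\ell\langle u_\ell,y_T\rangle}{s_\ell^2+\lambda}\,v_\ell,\qquad \beta_\lambda=\sum_{\ell\le k}\frac{s_\ell\langle v_\ell,y_N\rangle}{s_\ell^2+\lambda}\,u_\ell,\qquad\lambda\in\Lambda.$$
At $\lambda=0$ these are the minimum-norm OLS weights if $k=R$, and the PCR weights if $k<R$. At $\lambda=\infty$ they vanish. Along the whole path,
$$\langle y_N,\alpha_\lambda\rangle=\langle y_T,\beta_\lambda\rangle=\sum_{\ell\le k}\frac{s_\ell}{s_\ell^2+\lambda}\langle u_\ell,y_T\rangle\langle v_\ell,y_N\rangle.\tag{3}$$
This is the identity in Theorem 1 of SDSY. It accounts for essentially every instance of agreement.

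**Theorem 1.** *Let $P$ and $Q$ be any penalties, and let Assumption 1 hold. For almost every dataset,*
$$\mathrm{HZ}=\mathrm{VT}\quad\Longleftrightarrow\quad(\hat\alpha,\hat\beta)=(\alpha_\lambda,\beta_\lambda)\ \text{ for some }\lambda\in\Lambda.$$
*If $P$ or $Q$ is convex, then $\Lambda$ can be replaced by $[0,\infty]$.*

Thus a single scalar equation determines all $N_0+T_0$ weights up to one parameter. The conclusion holds with probability one whenever the data have a joint density, whatever the dependence across units and periods.

**I: Symmetric class.** We first identify the penalties for which agreement is automatic.

**Corollary 1.** *Let Assumption 1 hold, with $P,Q$ lower semicontinuous and both fits defined almost everywhere. Then HZ = VT almost everywhere if and only if, for some $\lambda\in[0,\infty]$,*
$$P(\alpha)=P(0)+\lambda\|\alpha\|^2\quad\text{and}\quad Q(\beta)=Q(0)+\lambda\|\beta\|^2\qquad\text{for all }\alpha,\beta,$$
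*and, when $\lambda=0$, both fits are almost everywhere the minimum $\ell_2$-norm solutions.*

The list in SDSY is therefore complete once we add ridge on the truncated matrix and the zero estimator. Even their rule for breaking ties is forced.

**II: Asymmetric class.** For many penalties, agreement is essentially impossible, however the other regression is penalized.

**Corollary 2.** *Let Assumption 1 hold, with $Q$ arbitrary.*

*(i) Suppose $P=\lambda_2\|\cdot\|^2+P_0$, where $P_0$ is finite, positive away from zero, and positively homogeneous of degree $\gamma\in(0,\infty)\setminus\{2\}$. For almost every dataset, HZ = VT if and only if $\hat\alpha=0$ and $\hat\beta=0$.*

*(ii) Suppose $P$ is finite only where $\mathbf 1'\alpha=1$. Then HZ $\ne$ VT for almost every dataset.*

Part (i) covers lasso, elastic net, group lasso, and bridge penalties. It also covers the unsquared norm $P(\alpha)=\|\alpha\|$, whose sublevel sets are Euclidean balls. Part (ii) covers simplex regression. The roles of $P$ and $Q$ can be exchanged throughout.

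### 3.2. Doubly Robust Estimators

Synthetic difference-in-differences (Arkhangelsky et al., 2021) and augmented synthetic controls (Ben-Michael, Feller, and Rothstein, 2021) combine the weights as
$$\hat Y^{\rm dr}=\langle y_N,\hat\alpha\rangle+\langle y_T,\hat\beta\rangle-\langle\hat\beta,Y_0\hat\alpha\rangle.$$
SDSY showed that all three estimates coincide for OLS and PCR. These are the only nontrivial cases.

**Corollary 3.** *Under Assumption 1, for almost every dataset, $\hat Y^{\rm dr}=\hat Y^{\rm hz}=\hat Y^{\rm vt}$ if and only if $(\hat\alpha,\hat\beta)=(\alpha_\lambda,\beta_\lambda)$ with $\lambda\in\{0,\infty\}$.*

### 3.3. Intercepts

SDSY observed that intercepts destroy agreement, and they restored it by centering $Y_0$ and modifying the regressions. Imbens and Viviano (2023) point out that fixed effects call for an intercept together with weights summing to one, which the original equivalence does not cover. We show that, with intercepts, agreement requires exactly this normalization.

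Let $N_0,T_0\ge2$ and $k=R$. Add an unpenalized intercept to the regression and the prediction in each of (1) and (2). Let the columns of $J_N$ and $J_T$ be orthonormal bases of $\mathbf 1^\perp$ in $\mathbb R^{N_0}$ and $\mathbb R^{T_0}$. Write $(\tilde\alpha_\lambda,\tilde\beta_\lambda)$ for the untruncated ridge path of
$$\tilde Y_0=J_N'Y_0J_T,\qquad\tilde y_T=J_N'(y_T-Y_0\mathbf 1/T_0),\qquad\tilde y_N=J_T'(y_N-Y_0'\mathbf 1/N_0).$$

**Corollary 4.** *Let $P,Q$ be arbitrary and let Assumption 1 hold. Suppose each weight vector is unchanged when a constant is added to its response. For almost every dataset, HZ = VT with intercepts if and only if, for some $\lambda$,*
$$\hat\alpha=\mathbf 1/T_0+J_T\tilde\alpha_\lambda\quad\text{and}\quad\hat\beta=\mathbf 1/N_0+J_N\tilde\beta_\lambda.$$

For $0<\lambda<\infty$, these are the ridge weights constrained to sum to one. At $\lambda=\infty$ they give difference-in-differences.

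### 3.4. Other Losses

One might hope to obtain new symmetric estimators by changing the loss. Replace the squared norms in (1) and (2) by $\Phi(y_T-Y_0\alpha)$ and $\Psi(y_N-Y_0'\beta)$. In this subsection no datasets are discarded.

**Proposition 1.** *Let $N_0,T_0\ge2$. Let $\Phi,\Psi$ be differentiable convex functions, each uniquely minimized at zero. Let $P,Q$ be lower semicontinuous convex penalties that attain their minima. Every pair of minimizers gives HZ = VT on every dataset if and only if either both penalties are finite only at zero or, up to additive constants,*
$$\Phi(r)=r'Ar,\qquad\Psi(r)=r'Cr,\qquad P(\alpha)=\lambda\,\alpha'C^{-1}\alpha,\qquad Q(\beta)=\lambda\,\beta'A^{-1}\beta$$
*for positive definite $A,C$ and $0<\lambda<\infty$.*

The second case is ridge after a linear transformation of the units and of the periods.

## 4. Approximate Agreement

> **Q2:** What does a small gap between the estimates reveal about the weights?

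### 4.1. A Uniform Stability Bound

Let $D$ have a continuous density $f$. For $K\ge N_0+T_0$, let $\mathcal E_K$ be the event that both fits are defined and
$$\max\{\|D\|,\|X\hat\alpha\|,\|X'\hat\beta\|\}\le K,\qquad f(\tilde D)\ge f(D)/2\ \text{ whenever }\|\tilde D-D\|\le1/K.$$

**Theorem 2.** *Let $P,Q$ be any penalties, let Assumption 1 hold, and let $\delta\in(0,1)$. On $\mathcal E_K$, outside an event of probability at most $\delta$, there is $\lambda\in\Lambda$ such that*
$$\frac{|\Delta|}{K}\ \le\ \big\|(\hat\alpha,\hat\beta)-(\alpha_\lambda,\beta_\lambda)\big\|\ \le\ \Big(\frac{12K^2}{\delta}\Big)^{20}|\Delta|.\tag{4}$$

No choice of penalties can therefore make the gap arbitrarily small while keeping the weights a fixed distance from the ridge path. For a fixed signal plus Gaussian noise, the factor is polynomial in the size of the problem, in the spirit of smoothed analysis (Spielman and Teng, 2004).

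**Corollary 5.** *Let $D$ be Gaussian with any mean and with covariance $\Sigma\succeq\sigma^2I$, $\sigma>0$. Let Assumption 1 hold with both fits defined almost surely. Suppose each penalty is either minimized at zero or finite only on the simplex. Then (4) holds for some $\lambda\in\Lambda$ with probability at least $1-3\delta$, where*
$$K=N_0+T_0+2\delta^{-1/2}\big(\sqrt d/\sigma+\sqrt{\mathbb E\|D\|^2}\big).$$

### 4.2. Discussion

**Remark 1 (Sharpness).** The lower bound in (4) shows that linear dependence on $|\Delta|$ is the correct order. The exponent 20 is not optimized, and the bound is not meant as a numerical diagnostic.

**Remark 2 (Exceptional datasets).** The null set in Theorem 1 cannot be removed. If $Y_0=Y_0'$, $y_T=y_N$, and $P=Q$, then (1) and (2) are the same problem for any penalty.

**Remark 3 (Tuning).** A countable union of null sets is null. Theorem 1 thus remains true when $(P,Q,k)$ is chosen from a countable list by any data-driven rule, such as cross-validation on a grid. Unrestricted dependence on $Y_0$ cannot be allowed. In a square panel, the penalties $\sum_\ell\lambda_\ell\langle v_\ell,\alpha\rangle^2$ and $\sum_\ell\lambda_\ell\langle u_\ell,\beta\rangle^2$ yield agreement for any positive $\lambda_1,\dots,\lambda_R$.

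## 5. Illustrations

Theorem 1 also handles estimators that agree on some sets of positive measure and disagree on others.

**Nonnegative least squares.** Let $N_0=T_0=k$, and let the penalties impose only nonnegativity. Optimality gives $\langle\hat\alpha,X'(y_T-X\hat\alpha)\rangle=0$. On the ridge path with finite $\lambda$, this reads $\lambda\|\alpha_\lambda\|^2=0$. Hence, almost everywhere, agreement occurs in exactly two situations:

- both $Y_0^{-1}y_T$ and $(Y_0')^{-1}y_N$ are nonnegative, so both fits are OLS;
- both $Y_0'y_T$ and $Y_0y_N$ are nonpositive, so both fits vanish.

**Simplex regression.** Give both regressions the simplex constraint and the same positive ridge penalty. Without intercepts, they disagree almost everywhere by Corollary 2. With intercepts, they have the form in Corollary 4, and so agree, whenever all fitted weights are positive. This holds, for example, on a neighborhood of $D=0$. Intercepts can therefore create agreement as well as destroy it.

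## 6. Conclusion

For penalized least squares, HZ and VT regressions agree essentially only on the ridge path, and with high probability they nearly agree only near it. Exact agreement thus identifies the form of the fitted weights. It occurs for algebraic reasons and is no evidence that either model is correct. We have not addressed inference, where SDSY show that the assumed source of randomness matters even when the estimates coincide.

## Appendix A: Proofs of the Main Results

**Coordinates.** Write $X=UBV'$, where $U$ and $V$ have $k$ orthonormal columns and $B$ is an invertible $k\times k$ matrix, not necessarily diagonal. Define
$$\eta=U'y_T,\qquad a=V'\hat\alpha,\qquad g=B'(\eta-Ba),$$
$$\xi=V'y_N,\qquad c=U'\hat\beta,\qquad h=B(\xi-B'c),$$
and let $Z=ah'-gc'$. Collect the remaining components in
$$t=\big((I-VV')y_N,\ (I-UU')y_T\big),\qquad\pi=\big((I-VV')\hat\alpha,\ -(I-UU')\hat\beta\big).$$
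Since
$$\xi'a-\eta'c=(\xi-B'c)'a-(\eta-Ba)'c=a'B^{-1}h-g'B^{-1}c,$$
we have
$$\Delta=\langle B^{-1},Z\rangle+\langle t,\pi\rangle.\tag{5}$$
The quantities $t$, $\pi$, $\|Z\|$, and $\langle B^{-1},Z\rangle$ do not depend on the choice of bases $U,V$.

The idea is to find coordinates on the data in which $B$ varies while $Z$ stays fixed. In those coordinates, $\langle B^{-1},Z\rangle$ is a linear function of $B^{-1}$, so it is rarely small unless $Z$ is small. A small $Z$ in turn forces both fits to nearly solve the ridge equations $g=\lambda a$ and $h=\lambda c$.

**Helper lemmas.** The following lemmas use Assumption 1 and are proved in Appendix B. In Lemmas 3–5, the setting is that of Theorem 2, and $L=12K^2/\delta$. Note that $K\ge2k\ge2$ and $L\ge12K^2$.

**Lemma 1.** *Consider two datasets, indexed by $j=1,2$, represented with the same $U,V$. If $B_j'B_j\preceq G$ for both, then*
$$\langle(g_1+Ga_1)-(g_2+Ga_2),\ a_1-a_2\rangle\ge0.$$
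*The same holds with $(c,h)$ in place of $(a,g)$ if $B_jB_j'\preceq G$ for both.*

**Lemma 2.** *For each $Y_0$ and almost every $(\eta,\xi)$, the pair $(\hat\alpha,\hat\beta)$ has the same value for all $t$ at which it is defined.*

**Lemma 3.** *On $\mathcal E_K$, outside an event of probability at most $8K^2/L$, we have $\|\pi\|\le L|\Delta|$ and*
$$s_k-s_{k+1}\ge1/L,\qquad\min_{\ell\le k}|\langle u_\ell,y_T\rangle|\ge1/L,\qquad|\langle v_1,y_N\rangle|\ge1/L.\tag{6}$$

**Lemma 4.** *The event*
$$\mathcal F=\mathcal E_K\cap\{s_k-s_{k+1}\ge1/L\}\cap\{|\langle B^{-1},Z\rangle|<L^{-8}\|Z\|\}$$
*has probability at most $8k/L$.*

**Lemma 5.** *If $\mathcal E_K$ and (6) hold, then some $\lambda\in\Lambda$ satisfies*
$$\max\{\|a-V'\alpha_\lambda\|,\ \|c-U'\beta_\lambda\|\}\le L^9\|Z\|.$$

### A.1. Proof of Theorem 2

The exceptional events in Lemmas 3 and 4 have total probability at most $(8K^2+8k)/L\le\delta$. On the rest of $\mathcal E_K$, identity (5) gives
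$$|\langle B^{-1},Z\rangle|\le|\Delta|+K\|\pi\|\le L^2|\Delta|.$$
Hence $\|Z\|\le L^{10}|\Delta|$. With $\lambda$ from Lemma 5,
$$\|(\hat\alpha,\hat\beta)-(\alpha_\lambda,\beta_\lambda)\|\le\|\pi\|+2L^9\|Z\|\le(L+2L^{19})|\Delta|\le L^{20}|\Delta|.$$
By (3), $\Delta=\langle y_N,\hat\alpha-\alpha_\lambda\rangle-\langle y_T,\hat\beta-\beta_\lambda\rangle$. The lower bound follows from Cauchy–Schwarz. ∎

### A.2. Proof of Theorem 1

Sufficiency is (3). For necessity, apply Theorem 2 with the standard Gaussian density. The datasets in $\mathcal E_K$ with $\Delta=0$ and weights off the ridge path have probability at most $\delta$ for every $\delta$, so they form a null set. Every dataset on which both fits are defined lies in $\mathcal E_K$ for some integer $K$. This proves the equivalence.

We record a consequence for repeated use. If $\langle v_1,y_N\rangle\ne0$, the map $\lambda\mapsto\beta_\lambda$ is injective. The common $\lambda$ is therefore a Borel function of $(Y_0,y_N)$ alone. By Fubini's theorem:

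> **(F)** To show that a measurable family of agreeing datasets is null, it suffices to fix $(Y_0,y_N,\lambda)$ with $\langle v_1,y_N\rangle\ne0$ and show that the $y_T$ in the family with $(\hat\alpha,\hat\beta)=(\alpha_\lambda,\beta_\lambda)$ form a null set.

For finite $\lambda$, we also have
$$X'(y_T-X\alpha_\lambda)=\lambda\alpha_\lambda.\tag{7}$$

Now let $P$ be convex and fix $\lambda<0$. If $\hat\alpha=\alpha_\lambda$, then optimality and (7) give $2\lambda\alpha_\lambda\in\partial P(\alpha_\lambda)$. Because $\partial P$ is monotone and $\lambda<0$, at most one vector satisfies this inclusion. This confines $y_T$ to a proper affine subspace, and (F) applies. The case of convex $Q$ is symmetric. ∎

### A.3. Proof of Corollary 1

The stated conditions place the fits on the ridge path, so they are sufficient.

Suppose that HZ = VT almost everywhere. The common $\lambda$ in Theorem 1 is a function of $(Y_0,y_N)$ and, symmetrically, of $(Y_0,y_T)$. For almost every $Y_0$, there is therefore one value $\lambda=\lambda(Y_0)$ with $\hat\alpha=\alpha_\lambda$ for almost every $y_T$ and $\hat\beta=\beta_\lambda$ for almost every $y_N$. Call such $Y_0$ good. By lower semicontinuity, $\alpha_\lambda$ then solves (1) for every $y_T$. Taking $y_T=0$ shows that $P(0)$ is finite.

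Suppose $\lambda(Y_0)$ is finite, and set $\bar P=P-\lambda\|\cdot\|^2$. As $y_T$ varies, $\alpha_\lambda$ covers the row space of $X$. By (7), optimality says
$$\bar P(z)\ge\bar P(\alpha)-\lambda\|z-\alpha\|^2-\|X(z-\alpha)\|^2\tag{8}$$
for all $z\in\mathbb R^{T_0}$ and all $\alpha$ in the row space. On that space, $\bar P$ is finite with increments $O(\|z-\alpha\|^2)$, so it is the constant $P(0)$.

If instead $\lambda(Y_0)=\infty$, then
$$P(z)\ge P(0)+2\langle y_T,Xz\rangle-\|Xz\|^2\quad\text{for all }y_T.$$
Thus $P(z)=\infty$ whenever $Xz\ne0$.

The same arguments apply to $Q$, so in both cases
$$\lambda(Y_0)=P(\pm v_1)-P(0)=Q(\pm u_1)-Q(0).$$
For standard Gaussian $Y_0$, the lines spanned by $u_1$ and $v_1$ are independent. Hence $\lambda(Y_0)$ is independent of itself and equals a constant $\lambda$ almost everywhere. Retain only the good matrices with this value.

If $\lambda=\infty$, each $z\ne0$ has $Xz\ne0$ for some good matrix, so $P(z)=\infty$. If $\lambda$ is finite, note that the row spaces arising from good matrices with $s_1<1$ have dense union. Let $\alpha\to z$ within this union. Then (8) gives $\bar P(z)\ge P(0)$, and lower semicontinuity gives the reverse inequality. The same holds for $Q$.

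A negative $\lambda$ would make (1) unbounded below whenever $s_1^2<-\lambda$, a set of positive measure. So $\lambda\ge0$. If $\lambda=0$, the fits $(\alpha_\lambda,\beta_\lambda)$ are the minimum-norm solutions. ∎

### A.4. Proof of Corollary 2

(i) Zero weights give agreement, and they correspond to $\lambda=\infty$. Fix a finite $\lambda$ and suppose $\hat\alpha=\alpha_\lambda\ne0$. Differentiating the objective along the ray through $\hat\alpha$ and using (7) gives
$$2(\lambda-\lambda_2)\|\alpha_\lambda\|^2=\gamma P_0(\alpha_\lambda)>0.$$
The two sides are homogeneous in $y_T$ of different degrees. The set of such $y_T$ thus meets each ray from the origin at most once and is null. The set where $\alpha_\lambda=0$ is also null. Apply (F).

(ii) For fixed $\lambda$, the quantity $\mathbf 1'\alpha_\lambda$ is linear in $y_T$, so it equals one only on a null set. Apply (F). ∎

### A.5. Proof of Corollary 3

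At $\lambda=\infty$, all three estimates vanish. Elsewhere on the ridge path,
$$\hat Y^{\rm dr}-\hat Y^{\rm hz}=\sum_{\ell\le k}\frac{\lambda s_\ell}{(s_\ell^2+\lambda)^2}\langle u_\ell,y_T\rangle\langle v_\ell,y_N\rangle.$$
This is zero if $\lambda=0$. Otherwise it is a nonzero linear function of $y_T$ when $\langle v_1,y_N\rangle\ne0$. Apply Theorem 1 and (F). ∎

### A.6. Proof of Corollary 4

Let bars denote averages of all entries. Solving for the intercepts gives
$$\hat Y^{\rm hz}=\bar y_T+\langle y_N-Y_0'\mathbf 1/N_0,\hat\alpha\rangle,\qquad\hat Y^{\rm vt}=\bar y_N+\langle y_T-Y_0\mathbf 1/T_0,\hat\beta\rangle.$$
Fix $Y_0$ and the demeaned responses. The weights are then fixed, and $\Delta$ is affine in $(\bar y_T,\bar y_N)$ with slopes $1-\mathbf 1'\hat\beta$ and $\mathbf 1'\hat\alpha-1$. Outside a null set, agreement therefore forces both weight vectors to sum to one.

Where they do, write $\hat\alpha=\mathbf 1/T_0+J_T\tilde\alpha$ and $\hat\beta=\mathbf 1/N_0+J_N\tilde\beta$. Then $\tilde\alpha$ minimizes
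$$\|\tilde y_T-\tilde Y_0z\|^2+P(\mathbf 1/T_0+J_Tz)$$
over $z$, and $\tilde\beta$ solves the corresponding VT problem. Moreover,
$$\hat Y^{\rm hz}=\bar y_T+\bar y_N-\bar Y_0+\langle\tilde y_N,\tilde\alpha\rangle,\qquad\hat Y^{\rm vt}=\bar y_T+\bar y_N-\bar Y_0+\langle\tilde y_T,\tilde\beta\rangle.$$
Fix $\bar y_T$, $\bar y_N$, and the row and column means of $Y_0$. The reduced data $(\tilde Y_0,\tilde y_T,\tilde y_N)$ are affine coordinates on the resulting slice. Apply Theorem 1 without truncation on each slice, restricting each fit to the Borel set where it sums to one. Fubini's theorem completes the proof. ∎

### A.7. Proof of Proposition 1

Suppose the losses are $r'Ar$ and $r'Cr$. The substitution
$$(Y_0,y_T,y_N,\alpha,\beta)\mapsto(A^{1/2}Y_0C^{1/2},\ A^{1/2}y_T,\ C^{1/2}y_N,\ C^{-1/2}\alpha,\ A^{-1/2}\beta)$$
preserves both estimates and turns both losses into squared norms. The stated penalties become ridge penalties, so sufficiency follows from the identity $(Y'Y+\lambda I)^{-1}Y'=Y'(YY'+\lambda I)^{-1}$. The case of zero weights is immediate.

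For necessity, take $Y_0=0$. Agreement for all responses forces each penalty to have zero as its unique minimizer. The penalties are thus coercive, and minimizers exist on every dataset. Letting $y_N$ range over a basis in $\langle y_N,\hat\alpha\rangle=\langle y_T,\hat\beta\rangle$ shows that $\hat\alpha$ is unique and linear in $y_T$. The same holds for $\hat\beta$. Both fits have closed graphs and are therefore Borel.

If $P$ is finite only at zero, then $\hat\beta\equiv0$. Optimality gives $Y_0\nabla\Psi(y_N)\in\partial Q(0)$ for all data. Hence $\partial Q(0)=\mathbb R^{N_0}$, and $Q$ is finite only at zero. By symmetry, we may now assume that neither penalty has this form. Then there are $\alpha\ne0$ and $\gamma\in\partial P(\alpha)$.

We show that $\nabla\Phi$ is additive. Let $w_j=\nabla\Phi(r_j)$ and $w=\nabla\Phi(r_1+r_2)$, and first suppose that $w_1,w_2$ are linearly independent. Take any $\gamma_j\in\partial P(\alpha_j)$ and any $Y_0$ with $Y_0'w_j=\gamma_j$ for $j=1,2$. Then $\alpha_j$ is the fit for the response $r_j+Y_0\alpha_j$. Linearity of the fit gives
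$$Y_0'w\in\partial P(\alpha_1+\alpha_2).$$

If $w$ were outside the span of $w_1,w_2$, we could also arrange $Y_0'w=0$. The choices $(\alpha_1,\gamma_1)=(\alpha,\gamma)$ and $(\alpha_2,\gamma_2)=(0,0)$ would then make $\alpha$ a minimizer of $P$, a contradiction. Hence $w=\kappa_1w_1+\kappa_2w_2$, and
$$\kappa_1\gamma_1+\kappa_2\gamma_2\in\partial P(\alpha_1+\alpha_2)\quad\text{whenever }\gamma_j\in\partial P(\alpha_j).$$
Taking $\alpha_1=\alpha_2=\alpha$ shows that $P(2\alpha)<\infty$. Taking $(\alpha_2,\gamma_2)=(0,0)$ and iterating shows that $\kappa_1^n\gamma\in\partial P(\alpha)$ for all $n\ge0$. Therefore
$$0<P(\alpha)-P(0)\le\kappa_1^n\langle\gamma,\alpha\rangle\le P(2\alpha)-P(\alpha)<\infty\qquad\text{for all }n\ge0.$$
This forces $\kappa_1=1$. Likewise $\kappa_2=1$, so $w=w_1+w_2$.

Now suppose $w_1,w_2$ are dependent. If $r_1$ or $r_2$ is zero, additivity is trivial. Otherwise $w_1,w_2$ are nonzero and parallel. The range of $\nabla\Phi$ contains a ball because $\Phi$ grows at least linearly. We can thus choose $r_3$ whose gradient $w_3$ is a multiple of neither $w_1$ nor $w$. Grouping $r_1+r_2+r_3$ in two ways and applying the independent case gives $w_1+(w_2+w_3)=w+w_3$. (If $w=0$, then $r_1+r_2=0$ and the second grouping is trivial.)

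So $\nabla\Phi$ is additive and continuous, hence linear, and $\Phi$ is a positive definite quadratic plus a constant. The same holds for $\Psi$. Apply the substitution above and Corollary 1. The value $\lambda=0$ is excluded because $P$ has a unique minimizer, and $\lambda=\infty$ was treated separately. ∎

### A.8. Proof of Corollary 5

By Markov's inequality, with probability at least $1-2\delta$,
$$\|D\|\le K/2\quad\text{and}\quad\|\Sigma^{-1/2}(D-\mathbb ED)\|\le\sqrt{d/\delta}.$$
On this event, a move of length at most $1/K$ lowers $\log f$ by at most
$$\frac{\sqrt{d/\delta}}{K\sigma}+\frac1{2K^2\sigma^2}\le\frac58<\log2.$$
If $P$ is minimized at zero, comparison with $\alpha=0$ gives $\|X\hat\alpha\|\le2\|y_T\|\le K$. On the simplex, $\|X\hat\alpha\|\le s_1\le K$. The same bounds apply to $\hat\beta$. Thus $\mathbb P(\mathcal E_K)\ge1-2\delta$, and Theorem 2 applies. ∎

## Appendix B: Proofs of the Helper Lemmas

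We use two standard facts.

**Fact 1** (Zarantonello, 1973; Alberti and Ambrosio, 1999). A monotone set-valued map on $\mathbb R^k$ has at most one value at almost every point.

**Fact 2** (Jacobian of the singular value decomposition; see Edelman and Rao, 2005). Lebesgue measure on $\mathbb R^{N_0\times T_0}$ is a constant multiple of the image, under the map to $\sum_\ell s_\ell u_\ell v_\ell'$, of
$$\prod_{i<j\le R}(s_i^2-s_j^2)\prod_{i\le R}s_i^{|N_0-T_0|}\;ds\,du\,dv,\qquad s_1>\dots>s_R>0.$$
Here $du$ and $dv$ are the uniform laws on orthonormal $R$-frames.

### B.1. Proof of Lemma 1

Comparing $\hat\alpha_1$ with $\hat\alpha_2$ in the first problem gives
$$P(\hat\alpha_2)\ge P(\hat\alpha_1)+2\langle g_1,a_2-a_1\rangle-\|B_1(a_2-a_1)\|^2.$$
Both penalty values are finite. Add the inequality with the indices exchanged, and use $B_j'B_j\preceq G$. The VT argument is the same. ∎

### B.2. Proof of Lemma 2

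Consider $\hat\alpha$. If $k<R$, the claim follows from Assumption 1. If $k=N_0$, then $\eta$ determines $y_T$. If $k=T_0$, then $\hat\alpha=Va$. In this last case, Lemma 1 with $G=B'B$ shows that the pairs $(B'\eta,a)$ form a monotone relation, and Fact 1 applies. The argument for $\hat\beta$ is symmetric. ∎

### B.3. Proof of Lemma 3

If a probability density $\psi$ on $\mathbb R$ satisfies $\psi(z+\tau)\ge\psi(z)/2$ for $0\le\tau\le\tau_0$, then $\psi(z)\le2/\tau_0$. We apply this observation to conditional densities.

*Spectral gap.* In the coordinates of Fact 2, condition on the frames, the responses, the values $s_j$ for $j>k$, and the differences $s_i-s_k$ for $i<k$. Raising $s_k$ by $\tau$ moves $D$ by $\sqrt k\,\tau$ and does not decrease the Jacobian. At points of $\mathcal E_K$, the conditional density of $s_k-s_{k+1}$ is therefore at most $2K\sqrt k$. So the event that $\mathcal E_K$ holds and the first inequality in (6) fails has probability at most $2K\sqrt k/L$.

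*Response coordinates.* Given $Y_0$ and all other orthonormal coordinates of the responses, each inner product in (6) has conditional density at most $2K$ on $\mathcal E_K$. These $k+1$ conditions contribute at most $4K(k+1)/L$.

*Orthogonal components.* Condition on $(Y_0,\eta,\xi)$. By Lemma 2, this fixes $\pi$ and $\langle B^{-1},Z\rangle$. If $\pi\ne0$, condition also on the part of $t$ orthogonal to $\pi$. By (5), the inequality $|\Delta|<\|\pi\|/L$ confines the remaining coordinate to an interval of length $2/L$. Its conditional density is at most $2K$ on $\mathcal E_K$, so this contributes at most $4K/L$.

The three contributions sum to at most $8K^2/L$. ∎

### B.4. Proof of Lemma 4

*Step 1: A density for $B$.* Let $U,V$ consist of the first $k$ vectors of the frames in Fact 2. The frame laws are unchanged when $U,V$ are multiplied on the right by independent uniform orthogonal matrices $O_1,O_2$. Make this replacement, and apply the $k\times k$ case of Fact 2 to $B=O_1\operatorname{diag}(s_1,\dots,s_k)O_2'$.

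It follows that Lebesgue measure for $Y_0$ is the image of a measure $w(B)\,dB\,\nu(d\omega)$ under
$$(B,\omega)\mapsto UBV'+\sum_{j>k}s_ju_jv_j'.$$
Here $\omega$ lists the frames and $s_{k+1},\dots,s_R$, the measure $\nu$ is $\sigma$-finite, and
$$w(B)=\mathbb 1\{s_k>s_{k+1}\}\prod_{i\le k}\Big(s_i^{|N_0-T_0|}\prod_{k<j\le R}(s_i^2-s_j^2)\Big),$$
with $s_1,\dots,s_k$ the singular values of $B$.

Realize the data in these coordinates and condition on $\omega$, which fixes $U$ and $V$. Put
$$W=B^{-1},\qquad b=B'\eta,\qquad e=B\xi.$$
Since $dB=|\det B|^{2k}dW$, the conditional density of $(W,b,e,t)$ is
$$\phi(W,b,e,t)\ \propto\ f(D)\,w(B)\,|\det B|^{2k-2}.$$
On $\mathcal F$, we have
$$\|B\|_{\rm op}\le K,\qquad\|W\|_{\rm op}\le L,\qquad\|b\|,\|e\|\le K^2,\qquad\|a\|,\|c\|\le KL.$$

*Step 2: The density does not drop quickly.* Let $\rho=L^{-3}$. Start at a point of $\mathcal F$, and move each of $W,b,e$ by at most $\rho$ to $\tilde W,\tilde b,\tilde e$.

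Then $\tilde W$ has an inverse $\tilde B$ with $\|\tilde B\|_{\rm op}\le2K$, and $\|\tilde B-B\|\le2K^2\rho\le L\rho$. Each of $\eta=W'b$ and $\xi=We$ moves by at most $(L+1+K^2)\rho\le2L\rho$. So $D$ moves by at most $5L\rho\le1/K$, and $f$ retains at least half its value.

Each singular value of $B$ moves by at most $L^{-2}$, so the indicator in $w$ remains one. The rest of $w(B)|\det B|^{2k-2}$ is a product of $k(N_0+T_0-2)\le K^2$ factors of the form $s_i$ or $s_i\pm s_j$, with $i\le k<j$. Each factor starts at $1/L$ or more. The product thus retains at least the fraction $(1-1/L)^{K^2}\ge1/2$ of its value. Hence
$$\phi(W,b,e,t)\le4\,\phi(\tilde W,\tilde b,\tilde e,t).\tag{9}$$

*Step 3: Local Minty coordinates.* Partition $\mathbb R^{k\times k}$ into cubes of side $L^{-7}$, whose diameter is $kL^{-7}\le\rho$. Fix a cube $\mathcal C$ for which $\mathcal F_{\mathcal C}=\mathcal F\cap\{W\in\mathcal C\}$ is nonempty. Let $B_0$ be the value of $B$ at one of its points, and put $\tau=L^{-5}$.

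On $\mathcal F_{\mathcal C}$, we have $\|B-B_0\|_{\rm op}\le K^2kL^{-7}$. Hence both $B'B-B_0'B_0$ and $BB'-B_0B_0'$ have operator norm at most $2K^4L^{-7}\le\tau$. Set
$$H=B_0'B_0+2\tau I,\qquad\bar H=B_0B_0'+2\tau I.$$
Both $H-B'B$ and $\bar H-BB'$ lie between $\tau I$ and $3\tau I$. Define
$$p=g+Ha=b+(H-B'B)a,\qquad q=h+\bar Hc=e+(\bar H-BB')c.$$
These coordinates have three properties on $\mathcal F_{\mathcal C}$.

(a) *They determine $Z$.* For any two points, Lemma 1 with $G=H-\tau I$ gives
$$\langle p_1-p_2,a_1-a_2\rangle\ge\tau\|a_1-a_2\|^2.$$
So $a$ and $g=p-Ha$ are Lipschitz functions of $p$ alone. Likewise, $(c,h)$ is a Lipschitz function of $q$ alone. Extend these functions coordinatewise to Lipschitz functions on $\mathbb R^k$. Then $Z=Z(p,q)$ for a continuous function that does not involve $W$ or $t$.

(b) *They are close to $(b,e)$.* We have $\|p-b\|,\|q-e\|\le3\tau KL\le\rho$. Averaging (9) over $\tilde W\in\mathcal C$ gives
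$$\phi(W,b,e,t)\le4\bar\phi(p,q,t),\qquad\bar\phi(p,q,t)=\frac1{|\mathcal C|}\int_{\mathcal C}\phi(\tilde W,p,q,t)\,d\tilde W.$$

(c) *They do not shrink volume.* Fix $(W,t)$, and let $M=H-B'B$. Lemma 1 with $G=B'B$ gives $\langle b_1-b_2,a_1-a_2\rangle\ge0$. Expanding $p=b+Ma$ yields
$$\|M^{-1/2}(p_1-p_2)\|^2\ge\|M^{-1/2}(b_1-b_2)\|^2.$$
The analogous inequality holds for $q$ and $e$. The map $(b,e)\mapsto(p,q)$ thus has an inverse on its image that is 1-Lipschitz for an inner-product norm on $\mathbb R^{2k}$. Such a map does not increase Lebesgue outer measure. Consequently, for every nonnegative Borel function $\chi$,
$$\int\mathbb 1_{\mathcal F_{\mathcal C}}\,\chi(p,q)\,db\,de\le\int_{\mathbb R^{2k}}\chi(p,q)\,dp\,dq.$$

*Step 4: Integration.* Properties (a)–(c) and Fubini's theorem give
$$\mathbb P(\mathcal F_{\mathcal C}\mid\omega)\le4\int\bar\phi(p,q,t)\int_{\mathcal C}\mathbb 1\big\{|\langle W,Z(p,q)\rangle|<L^{-8}\|Z(p,q)\|\big\}\,dW\,dp\,dq\,dt.$$
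The inner integral vanishes if $Z(p,q)=0$. Otherwise some entry of $Z$ has magnitude at least $\|Z\|/k$. With the other entries of $W$ fixed, the corresponding entry of $W$ is confined to an interval of length at most $2kL^{-8}$. The inner integral is therefore at most $(2k/L)|\mathcal C|$, and
$$\mathbb P(\mathcal F_{\mathcal C}\mid\omega)\le\frac{8k}L\,\mathbb P(W\in\mathcal C\mid\omega).$$
Sum over the cubes and average over $\omega$. ∎

### B.5. Proof of Lemma 5

Choose bases with $B=\operatorname{diag}(s_1,\dots,s_k)$. Then $1/L\le s_\ell\le K$ for $\ell\le k$, and $\|a\|,\|c\|\le L^2$. Form the $k\times2$ matrices $E=[a,g]$ and $F=[c,h]$. By (6),
$$L^{-2}\le\|B\eta\|=\|g+B^2a\|\le(1+K^2)\|E\|_{\rm op}.$$
Thus $\|E\|_{\rm op}\ge L^{-3}$, and similarly $\|F\|_{\rm op}\ge L^{-3}$.

Choose a unit vector $\theta=(\theta_1,\theta_2)'$ such that $\vartheta=(-\theta_2,\theta_1)'$ is a leading right singular vector of $F$. Direct multiplication gives
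$$Z=(E\theta)(F\vartheta)'-(E\vartheta)(F\theta)'.$$
Because $F\theta$ and $F\vartheta$ are orthogonal,
$$\|Z\|^2=\|E\theta\|^2\|F\vartheta\|^2+\|E\vartheta\|^2\|F\theta\|^2.$$
Since $\|F\vartheta\|=\|F\|_{\rm op}\ge\|F\theta\|$, the right side is at least $\|E\theta\|^2\|F\|_{\rm op}^2$ and at least $\|E\|^2\|F\theta\|^2$. Therefore
$$\|E\theta\|,\ \|F\theta\|\le\zeta:=L^3\|Z\|.$$

If $\zeta>L^{-4}$, take $\lambda=\infty$. Then $\|a\|,\|c\|\le L^2\le L^6\zeta=L^9\|Z\|$, as required.

Suppose $\zeta\le L^{-4}$, and let $\kappa_\ell=\theta_1-\theta_2s_\ell^2$. Then
$$(E\theta)_\ell=\kappa_\ell a_\ell+\theta_2s_\ell\eta_\ell,\qquad(F\theta)_\ell=\kappa_\ell c_\ell+\theta_2s_\ell\xi_\ell.\tag{10}$$
The first identity and $|s_\ell\eta_\ell|\ge L^{-2}$ give $|\theta_2|\le L^2\zeta+L^4|\kappa_\ell|$. Hence
$$1\le|\theta_1|+|\theta_2|\le|\kappa_\ell|+L|\theta_2|\le L^{-1}+(1+L^5)|\kappa_\ell|.$$
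It follows that $|\kappa_\ell|\ge L^{-6}$ for every $\ell\le k$.

Set $\lambda=-\theta_1/\theta_2$, or $\lambda=\infty$ if $\theta_2=0$. Since no $\kappa_\ell$ vanishes, $\lambda\in\Lambda$. Dividing (10) by $\kappa_\ell$ gives
$$(a-V'\alpha_\lambda)_\ell=(E\theta)_\ell/\kappa_\ell,\qquad(c-U'\beta_\lambda)_\ell=(F\theta)_\ell/\kappa_\ell.$$
Both vectors have norm at most $L^6\zeta=L^9\|Z\|$. ∎
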